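\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dk}{\Delta(K)}
\newcommand{\p}{\pi_M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\ccv}{(\Cav u)(\pi_M)}

\begin{document}

\title{A Quantitative Absorption Theorem for Markovian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Markovian persuasion a sender observes an irreducible and aperiodic Markov chain on $k$ states and controls the beliefs of a receiver. Lehrer and Shaiderman used absorbing sets to characterize when a patient sender obtains the static value at the stationary distribution, and asked how much he loses otherwise. We measure the failure of their condition by a number $\eta$. For a fixed chain, a $1$-Lipschitz payoff and small $\eta>0$, the loss lies between $\exp(-c\,\eta^{-(k-1)/2}\log(1/\eta))$ and $\eta$. For every $k\ge3$ there is a chain for which the exponent $(k-1)/2$ cannot be lowered. For $k=2$ the lower bound improves to $\exp(-c\log^2(1/\eta))$, and this is optimal up to the value of $c$. We also show that the countable absorbing set in their theorem can be taken finite, for all such chains and all continuous payoffs, if and only if $k\le3$.
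\end{abstract}

\maketitle

\section{Introduction}

In the static persuasion problem of Kamenica and Gentzkow \cite{KG}, a sender whose payoff is a function $u$ of the receiver's belief obtains the concavification $\Cav u$, evaluated at the prior. When the interaction is repeated and the state follows a Markov chain, the sender faces a new constraint. The receiver remembers what she was told, and yesterday's signal may rule out the split of beliefs that he would like to use today.

Lehrer and Shaiderman \cite{LS} determined when this constraint is costless. Let the transition matrix $M$ be irreducible and aperiodic, with stationary distribution $\p$, and let $u$ be continuous. They showed that the discounted values converge to a number $v_\infty\le\ccv$. By their main theorem, equality holds exactly when the set of beliefs at which $u$ touches a supporting hyperplane of $\Cav u$ at $\p$ contains an absorbing set, that is, a set which $M$ maps into its own convex hull. The absorbing set can then be taken countable. Right after the theorem they ask whether, when no such set exists, the difference $\ccv-v_\infty$ can be quantified in terms of $u$ and $M$. We call this difference the \emph{gap}.

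This paper gives such an estimate. The \emph{absorption defect} $\eta$ is the least amount by which the supporting hyperplane must be lowered so that the beliefs at which $u$ reaches it contain an absorbing set. In these terms, the theorem of \cite{LS} says that the gap and the defect vanish together. Our main theorem compares their sizes. For a fixed $M$ with $k\ge 3$ states, a $1$-Lipschitz $u$ and small $\eta>0$, it gives
\[
\exp\!\big(-c\,\eta^{-(k-1)/2}\log(1/\eta)\big)\ \le\ \ccv-v_\infty\ \le\ \eta ,
\]
where $c$ depends only on $M$. For $k=2$ the lower bound is $\exp(-c\log^2(1/\eta))$. The theorem is stated for every continuous $u$, and in that form it contains the characterization of \cite{LS}.

The lower bound is very small, and it has to be. For each $k\ge3$ we construct one chain and a sequence of $1$-Lipschitz payoffs, with defects tending to zero, whose gaps are at most $\exp(-c'\eta^{-(k-1)/2})$. Thus $(k-1)/2$ is the exact worst-case exponent. We do not know whether the factor $\log(1/\eta)$ is needed. For $k=2$ our examples match the lower bound up to the value of the constant.

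Two further results refine the same characterization. The first treats a finite horizon. If $k\ge3$ and the sender can secure the static value for $N$ periods, then a finite absorbing set lies within distance $O(N^{-2/(k-1)})$ of the contact set, and this rate is optimal. The second concerns cardinality. With at most three states, ``countable'' can be replaced by ``finite'' in the theorem of \cite{LS}. With four or more states it cannot.

Apart from \cite{LS}, the closest work is that of Shaiderman \cite{Sh}. Building on \cite{LS2}, he encloses $v_\infty$ between two monotone trajectories of discounted values and bounds the speed of convergence to $v_\infty$. Those results compare $v_\infty$ with the values of other dynamic games, whereas ours compare it with the static value through the geometry of $u$ and $M$. Optimal policies for particular chains and payoffs were found by Ely \cite{Ely}, by Renault, Solan and Vieille \cite{RSV}, and by Ashkenazi-Golan, Hern\'andez, Neeman and Solan \cite{AHNS}.

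Several of our tools come from other fields. Backward iteration of constraint sets, and enlargement of a nearly invariant set by a contracted ball, are standard in control theory (see Blanchini \cite{Bl}). The use of spherical caps on an outer parallel body follows Dudley's approach to approximating convex sets \cite{Du}. Irrational rotations are a classical obstruction to finite realizations of hidden Markov processes and positive systems (see \cite{FR,BF}), and our examples start from such a rotation.

Section \ref{sec:model} recalls the model and introduces a running example. Section \ref{sec:main} states the main theorem and its sharpness. Section \ref{sec:additional} contains the two additional results. The theorems are proved in Section \ref{sec:proofs}.

\section{The Model}\label{sec:model}

We use the model of \cite{LS}.\footnote{Results of \cite{LS} are numbered as in the arXiv version of November 2021, which is also the source of the question mentioned above.} The state $X_n$ belongs to $K=\{1,\dots,k\}$, $k\ge2$. It follows a Markov chain with initial law $p\in\dk$ and transition matrix $M$. Throughout the paper $M$ is irreducible and aperiodic. In period $n$ the sender observes $X_n$ and sends a signal $s_n$ from a finite set with at least $k$ elements. He commits in advance to a strategy $\sigma$, which selects $s_n$ at random as a function of the states and signals so far. The receiver sees only the signals. Her posterior $p_n\in\dk$ is the law of $X_n$ given $s_1,\dots,s_n$.

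The sender's expected stage payoff at the posterior $q$ is $u(q)$, where $u:\dk\to\R$ is always assumed continuous.\footnote{Every continuous $u$ can occur. Let the receiver report her belief under a quadratic scoring rule, and let the sender receive $u$ of the report.} The discounted and $N$-stage values are
\begin{align*}
v_\lambda(p)&=\sup_\sigma\ \E_{p,\sigma}\Big[(1-\lambda)\sum_{n\ge1}\lambda^{n-1}u(p_n)\Big],\\
v_N(p)&=\sup_\sigma\ \E_{p,\sigma}\Big[\frac1N\sum_{n=1}^N u(p_n)\Big].
\end{align*}
Every strategy satisfies
\begin{equation}\label{eq:mart}
\E_{p,\sigma}\,p_1=p,\qquad \E_{p,\sigma}[p_{n+1}\mid s_1,\dots,s_n]=p_nM .
\end{equation}
Conversely, by the splitting lemma \cite{AM}, the sender can give $p_1$ any law with mean $p$ and at most $k$ atoms. Likewise, he can give $p_{n+1}$ any conditional law with mean $p_nM$ and at most $k$ atoms. By Theorem 1 of \cite{LS}, the limit $v_\infty=\lim_{\lambda\to1^-}v_\lambda(p)$ exists, does not depend on $p$, and is at most $\ccv$. Here $\Cav u$ is the least concave majorant of $u$. We denote the gap by
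\[
G(u):=\ccv-v_\infty .
\]

Lipschitz constants refer to the $\ell_1$-norm. A set $C$ \emph{lies within $s$ of} a set $A$ if every point of $C$ is at $\ell_1$-distance at most $s$ from $A$.

\begin{example}\label{ex:1}
Let $k=2$ and
\[
M=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix}.
\]
Identify a belief $q$ with $x=q^1-\frac12\in[-\frac12,\frac12]$. Then $\p=0$, and $M$ acts by $x\mapsto -x/2$. Fix $N\ge2$ and put
\[
\delta=2^{-N-3},\qquad \alpha_n=(2^{n+1}-2)\delta,\qquad a_n=(-1)^n\alpha_n .
\]
Let $A=\{a_1,\dots,a_N\}$ and $u(x)=-\min_{a\in A}|x-a|$. Since $a_1<0<a_2$, the static value at $\p$ is $0$. Note that $\alpha_n/2=\alpha_{n-1}+\delta$. Hence $M$ sends $a_n$ slightly beyond $a_{n-1}$, and a sender who wants to keep the belief in $A$ must sometimes move it further out.
\end{example}

\section{The Main Theorem}\label{sec:main}

\subsection{The absorption defect.}
For $z\in\R^k$ let $f_z(q)=\ccv+\langle z,q-\p\rangle$. Let $\Lambda$ be the set of those $z$ for which $f_z\ge\Cav u$ on $\dk$. It is non-empty because $\p$ has full support. For $z\in\Lambda$ define the \emph{stage loss} and the \emph{contact set} by
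\[
d_z:=f_z-u\ge0,\qquad A_z:=\{q\in\dk: d_z(q)=0\}.
\]
The set $A_z$ is compact and non-empty. As in \cite{LS}, a non-empty set $C\subseteq\dk$ is \emph{$M$-absorbing} if $qM\in\conv(C)$ for all $q\in C$. Theorem 2 of \cite{LS} states that three conditions are equivalent: $G(u)=0$; some $A_z$ contains an $M$-absorbing set; every $A_z$ contains a countable $M$-absorbing set.

\begin{definition}
The \emph{absorption defect} of $u$ at $z\in\Lambda$ is
\[
\eta_z:=\inf\Big\{\sup_{q\in C}d_z(q)\ :\ C\text{ is $M$-absorbing}\Big\}.
\]
\end{definition}

The infimum is attained (Lemma \ref{lem:attained}). In particular, $\eta_z=0$ if and only if $A_z$ contains an $M$-absorbing set.

\begin{example}[Example \ref{ex:1}, continued]\label{ex:2}
Here $\Cav u$ vanishes near $\p$, so $d_z=-u$ and $A_z=A$ for all $z\in\Lambda$. The set $\{\p\}$ is $M$-absorbing, so $\eta_z\le2\delta$. Now let $C$ be $M$-absorbing with $d_z\le s$ on $C$. Let $n\le N$ be the largest index such that $|x-a_n|\le s$ for some $x\in C$. The function $y\mapsto(-1)^{n+1}y$ is at most $\alpha_{n-1}+s$ on $\conv(C)$. At the point $-x/2\in\conv(C)$ it is at least $\alpha_{n-1}+\delta-s/2$. Therefore $2\delta/3\le\eta_z\le2\delta$.
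\end{example}

\subsection{The Main Theorem.}
For $t\ge2$ set
\[
H_k(t):=\begin{cases}\log t,&k=2,\\ t^{(k-1)/2},&k\ge3.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every irreducible and aperiodic $M$ there is a constant $c$ such that the following hold for every continuous $u$ and every $z\in\Lambda$.
\begin{itemize}
\item[(i)] $G(u)\le\eta_z$.
\item[(ii)] Suppose that $\eta_z>0$. Let $t\ge2$ be such that $|d_z(q)-d_z(q')|\le\eta_z/3$ whenever $\|q-q'\|_1\le1/t$. Then
\begin{equation}\label{eq:main}
G(u)\ \ge\ \eta_z\exp\big(-c\,H_k(t)\log t\big).
\end{equation}
\item[(iii)] If $\eta_z>0$ and $u$ is $L$-Lipschitz, then \eqref{eq:main} holds with $t=2+L/\eta_z$.
\end{itemize}
\end{theorem}

By uniform continuity, a number $t$ as in (ii) always exists. Thus, for each $z\in\Lambda$, $G(u)=0$ if and only if $\eta_z=0$, which is the characterization of \cite{LS}.

Let us explain where the exponent comes from. Start with the beliefs whose stage loss is small. Repeatedly delete those which $M$ sends more than $\delta$ away from the convex hull of the remaining ones. If this process runs for a long time, the hulls must almost stop shrinking, and this yields an almost absorbing set. In dimension $m=k-1$, a volume count allows of order $\delta^{-(m+1)/2}$ successive cuts of depth $\delta$. However, $M$ is a contraction, so beliefs cannot remain far from $\p$ unless they are repeatedly split over long segments. It therefore suffices to count the cuts that remove a long segment. There are only $O(\delta^{-m/2})$ of these.

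\subsection{Sharpness.}
Multiplying $u$ by a positive number multiplies the gap and the defect by that number. Hence the linear order in (i) cannot be improved in general. The lower bound is the more delicate one.

\begin{example}[Example \ref{ex:1}, continued]\label{ex:3}
Consider the list of beliefs $a_1,\dots,a_N,a^*$, where $a^*=-2a_N$. After the posterior $a_1$ the sender splits $-a_1/2$ between $a_1$ and $a_2$. After $a_n$, $2\le n\le N$, he splits $-a_n/2$ between the two neighbors of $a_n$ in the list. After $a^*$ he is silent, which leads to $a_N$.

For $2\le n\le N$ the point $-a_n/2$ is at distance $\delta$ from $a_{n-1}$, while the two neighbors are at least $2^n\delta$ apart. So the posteriors form an irreducible birth-and-death chain. It moves up from $a_n$ with probability at most $2^{-n}$, and it moves down from the next point of the list with probability at least $1/2$. By detailed balance, the stationary probability of $a^*$ is at most $\prod_{n=2}^N2^{1-n}$. The stage loss is at most $1$ at $a^*$ and is $0$ at the other points. Hence
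\[
G(u)\le2^{-N(N-1)/2},
\]
although $\eta_z$ is of order $2^{-N}$.
\end{example}

With more states the sender can do far better.

\begin{theorem}\label{thm:sharp}
For every $k\ge2$ there exist a $k\times k$ stochastic matrix $M$ with positive entries, a constant $c'>0$, and a sequence of $1$-Lipschitz functions $u$ with the following properties. The defect $\eta=\eta_z$ does not depend on $z\in\Lambda$, is positive, and tends to $0$ along the sequence. Moreover,
\[
G(u)\le\begin{cases}\exp\big(-c'\log^2(1/\eta)\big),&k=2,\\[2pt]
\exp\big(-c'\eta^{-(k-1)/2}\big),&k\ge3.\end{cases}
\]
\end{theorem}

For $k=2$ this matches Theorem \ref{thm:main}(iii) up to the constant. For $k\ge3$ it shows that no smaller power of $t$ can replace $H_k(t)$ in \eqref{eq:main}. It leaves open whether the factor $\log t$ can be removed. No such statement holds for every $M$: for a homothety the gap is always zero (Theorem 6 of \cite{LS}).

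\section{Additional Results: Finite Horizons and Finite Absorbing Sets}\label{sec:additional}

\subsection{Securing the static value for $N$ periods.}
A sender who can secure the static value forever has an absorbing set inside $A_z$. The next theorem says how close to $A_z$ an absorbing set must be if he can secure it for $N$ periods. Here the bounds match up to constants for every $k$.

\begin{theorem}\label{thm:horizon}
\leavevmode
\begin{itemize}
\item[(i)] For every irreducible and aperiodic $M$ there is a constant $c$ with the following property. Let $u$ be continuous, $t\ge2$ and $N\ge cH_k(t)$. If $v_N(\p)=\ccv$, then for every $z\in\Lambda$ some finite $M$-absorbing set lies within $1/t$ of $A_z$.
\item[(ii)] For every $k\ge2$ there exist $M$ with positive entries and $c'>0$ with the following property. For arbitrarily large $t$ there are a $1$-Lipschitz $u$ and an integer $N\ge c'H_k(t)$ such that $v_N(\p)=\ccv$, but no $M$-absorbing set lies within $1/t$ of any $A_z$.
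\end{itemize}
\end{theorem}

\subsection{Countable versus finite.}
A finite absorbing subset of $A_z$ allows the sender to obtain $\ccv$ in the long run with finitely many posteriors. Whether such a subset must exist depends on the number of states.

\begin{theorem}\label{thm:finite}
\leavevmode
\begin{itemize}
\item[(i)] Let $k\le3$, let $M$ be irreducible and aperiodic, and let $u$ be continuous. If $v_\infty=\ccv$, then every $A_z$, $z\in\Lambda$, contains a finite $M$-absorbing set.
\item[(ii)] For every $k\ge4$ there exist $M$ with positive entries and a $1$-Lipschitz $u$ such that $v_\infty=\ccv$, but no $A_z$ contains a finite $M$-absorbing set.
\end{itemize}
\end{theorem}

The strong law in Theorem 5 of \cite{LS} assumes that some $A_z$ contains a finite $M$-absorbing set. By (i), for $k\le3$ this assumption is equivalent to $v_\infty=\ccv$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries.}
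Let $V=\{x\in\R^k:\sum_i x^i=0\}$ and $m=\dim V=k-1$. We identify $q\in\dk$ with $q-\p\in V$. Thus $\p$ is the origin and $M$ acts linearly. The spectral radius of $M$ on $V$ is less than $1$. Fix $\rho<1$ larger than this radius. The formula $|x|^2=\sum_{n\ge0}\rho^{-2n}\|xM^n\|_2^2$ defines a Euclidean norm on $V$ with
\[
|xM|\le\rho|x| .
\]
We rescale it so that $\dk$ has diameter at most $1$. Let $B$ be its closed unit ball, and fix $r_0>0$ with $r_0B\subseteq\dk\subseteq B$. Inner products, lengths, volumes and $\dist$ in $V$ refer to this norm, which is equivalent to the $\ell_1$-norm. For a bounded set $C$ we write $h_C(\ell)=\sup_{x\in C}\langle\ell,x\rangle$. Up to the end of Subsection \ref{sub:main}, $c$ and $c'$ denote positive constants that depend only on $M$ and may change from line to line.

\begin{lemma}\label{lem:attained}
The closure of an $M$-absorbing set is $M$-absorbing, and the infimum defining $\eta_z$ is attained.
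\end{lemma}

\begin{proof}
The first claim holds because the convex hull of a compact set is compact. For the second, take a minimizing sequence of compact $M$-absorbing sets $C_n$. Pass to a subsequence that converges in the Hausdorff metric to a compact set $C$. Then $\conv(C_n)\to\conv(C)$, so $C$ is $M$-absorbing. By continuity, $d_z\le\eta_z$ on $C$.
\end{proof}

Call a non-empty set $C\subseteq\dk$ \emph{$\delta$-absorbing} if $\dist(qM,\conv(C))\le\delta$ for every $q\in C$.

\begin{lemma}\label{lem:repair}
If $\delta>0$ and $C$ is $\delta$-absorbing, then some finite $M$-absorbing set lies within $c\delta$ of $C$.
\end{lemma}

\begin{proof}
Put $s=2\delta/(1-\rho)$, and let $F\subseteq C+sB$ be a finite $\delta$-net of $C+sB$. For $y\in F$ and a unit vector $\ell$,
\[
\langle\ell,yM\rangle\le h_C(\ell)+\delta+\rho s=h_C(\ell)+s-\delta\le h_F(\ell).
\]
Hence $FM\subseteq\conv(F)$. By linearity the same holds for $F'=(1+s/r_0)^{-1}F$. Since $\dk+sB\subseteq(1+s/r_0)\dk$, we have $F'\subseteq\dk$. Every point of $F'$ is at distance at most $s/r_0$ from $F$, and so at distance at most $s+s/r_0$ from $C$.
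\end{proof}

\subsection{The deletion process.}
Given a compact set $A\subseteq\dk$ and $\delta\in(0,\frac12]$, define
\begin{equation}\label{eq:delete}
E_0=A,\qquad E_{n+1}=\{q\in A:\ \dist(qM,\widehat E_n)\le\delta\},
\end{equation}
where $\widehat E_n=\conv(E_n)$ and the distance to the empty set is infinite. By induction, the sets $E_n$ are compact and decreasing. The following lemma is the main step.

\begin{lemma}\label{lem:delete}
There is an integer $N=N(M,\delta)$, with $1\le N\le cH_k(1/\delta)$, such that for every compact $A\subseteq\dk$ the following holds: if $E_N\ne\emptyset$, then $A$ contains a $c\delta$-absorbing set.
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac{1-\rho}4,\qquad R_i=(1-2\gamma)^i,\qquad \delta_i=\delta\sqrt{R_i},
\]
and let $I$ be the least $i\ge0$ with $\gamma R_i<\delta$. Then $I\le c\log(1/\delta)$ and $\sum_i\delta_i\le c\delta$. Also,
\begin{equation}\label{eq:scales}
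\delta_i\le\delta\le\gamma R_{i-1}\le R_i\qquad(1\le i\le I).
\end{equation}
For $1\le i\le I$, call an index $n\ge0$ \emph{$i$-bad} if $E_{n+1}\neq\emptyset$ and $\widehat E_n\cap R_iB$ contains a closed segment of length $\gamma R_i$ all of whose points are at distance more than $\delta_i$ from $\widehat E_{n+1}$.

\medskip
\noindent\emph{Step 1: there are few bad indices.} Fix $i$, and let
\[
\Psi_n=\Vol\big((\widehat E_n\cap R_iB)+R_iB\big).
\]
This sequence is non-increasing and takes values in $[0,cR_i^m]$. Suppose that $n$ is $i$-bad, with segment $Y$. Separating $Y$ from $\widehat E_{n+1}$ gives a unit vector $\ell$ with $\langle\ell,y\rangle\ge h_{E_{n+1}}(\ell)+\delta_i$ for all $y\in Y$. Consider the cap
\[
\mathcal C=\{w\in R_iB:\ \langle\ell,w\rangle>R_i-\delta_i\}.
\]
The set $Y+\mathcal C$ is contained in $(\widehat E_n\cap R_iB)+R_iB$ and is disjoint from $\widehat E_{n+1}+R_iB$. Hence $\Psi_n-\Psi_{n+1}\ge\Vol(Y+\mathcal C)$.

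If $m=1$, this volume is at least $\gamma R_i$. So at most $c$ indices are $i$-bad.

Let $m\ge2$. Since $\delta_i\le R_i$, the cap contains the ellipsoid centered at $(R_i-\delta_i/2)\ell$ with semi-axis $\delta_i/4$ along $\ell$ and semi-axes $\frac12\sqrt{R_i\delta_i}$ orthogonal to $\ell$. The orthogonal projection of an ellipsoid onto any hyperplane has $(m-1)$-volume at least a dimensional constant times the product of its $m-1$ smallest semi-axes. Projecting along $Y$ and applying Fubini's theorem, we get
\[
\Vol(Y+\mathcal C)\ge c'\,R_i\cdot\delta_i\,(R_i\delta_i)^{(m-2)/2}=c'(R_i\delta_i)^{m/2}.
\]
So the number of $i$-bad indices is at most $c(R_i/\delta_i)^{m/2}=c\,\delta^{-m/2}R_i^{m/4}$.

Sum over $1\le i\le I$. In both cases there are at most $cH_k(1/\delta)$ pairs $(n,i)$ such that $n$ is $i$-bad. Let $N$ be the least integer that exceeds this bound plus $I$. Then $N\le cH_k(1/\delta)$, and $N$ does not depend on $A$. Assume that $E_N\ne\emptyset$. By counting, we can fix $n\in\{I,\dots,N\}$ such that
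\begin{equation}\label{eq:good}
n-i\text{ is not $i$-bad, for every }1\le i\le I .
\end{equation}
Define
\[
C:=\bigcup_{i=0}^I\,(E_{n-i}\cap R_iB)\ \subseteq A.
\]
This set contains $E_n$, so it is non-empty.

\medskip
\noindent\emph{Step 2: $\conv(C)$ nearly contains the central part of each hull.} We claim that for $0\le i\le I$, every $x\in\widehat E_{n-i}$ with $|x|\le(1-\gamma)R_i$, and every unit vector $\ell$,
\begin{equation}\label{eq:descent}
\langle\ell,x\rangle\le h_C(\ell)+\delta_1+\dots+\delta_i .
\end{equation}
For $i=0$ this holds because $E_n\subseteq C$. Let $i\ge1$, and choose $y\in E_{n-i}$ with $\langle\ell,y\rangle\ge\langle\ell,x\rangle$. If $|y|\le R_i$, then $y\in C$ and we are done.

Otherwise $|y-x|>\gamma R_i$. The initial part of $[x,y]$ of length $\gamma R_i$ lies in $\widehat E_{n-i}\cap R_iB$, and on it $\langle\ell,\cdot\rangle\ge\langle\ell,x\rangle$. By \eqref{eq:good}, one of its points is at distance at most $\delta_i$ from some $x'\in\widehat E_{n-i+1}$. Then $\langle\ell,x'\rangle\ge\langle\ell,x\rangle-\delta_i$, and by \eqref{eq:scales},
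\[
|x'|\le R_i+\delta_i\le(1-\gamma)R_{i-1}.
\]
The claim for $i-1$, applied to $x'$, gives \eqref{eq:descent}.

\medskip
\noindent\emph{Step 3: $C$ is $c\delta$-absorbing.} Let $q\in E_{n-i}\cap R_iB$. If $i=I$, then $|qM-q|\le2R_I<2\delta/\gamma$. If $i<I$, then \eqref{eq:delete} gives $x\in\widehat E_{n-i-1}$ with $|x-qM|\le\delta$. This point satisfies
\[
|x|\le\rho R_i+\delta\le(1-3\gamma)R_i\le(1-\gamma)R_{i+1}.
\]
By \eqref{eq:descent} with $i+1$ in place of $i$, $\dist(x,\conv(C))\le c\delta$. In both cases $\dist(qM,\conv(C))\le c\delta$.
\end{proof}

We now translate this into a statement about posteriors.

\begin{proposition}\label{prop:exit}
For every $t\ge2$ there is an integer $N$, $1\le N\le cH_k(t)$, with the following property. Let $A\subseteq\dk$ be compact and non-empty, and suppose that no finite $M$-absorbing set lies within $1/t$ of $A$. Then for every $p$, $\sigma$ and $n\ge1$,
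\[
\Prob_{p,\sigma}\big(\text{one of }p_n,\dots,p_{n+N}\text{ is outside }A\big)\ge(ct)^{-N}.
\]
\end{proposition}

\begin{proof}
Let $\delta=1/(ct)$ with $c$ large, and let $N$ be given by Lemma \ref{lem:delete}. If $E_N$ were non-empty, Lemmas \ref{lem:delete} and \ref{lem:repair} would give a finite $M$-absorbing set within $1/t$ of $A$. Hence $E_N=\emptyset$. It is therefore enough to prove the following for all $i\ge0$ and $n\ge1$: if $p_n\notin E_i$, then conditionally on $s_1,\dots,s_n$, one of $p_n,\dots,p_{n+i}$ is outside $A$ with probability at least $\delta^i$.

This is clear for $i=0$. Assume it for $i$, and let $p_n\notin E_{i+1}$. We may suppose that $p_n\in A$, so that $\dist(p_nM,\widehat E_i)>\delta$. If $E_i\neq\emptyset$, the function $\dist(\cdot,\widehat E_i)$ is convex, vanishes on $E_i$, and is at most $1$ on $\dk$. By \eqref{eq:mart} and Jensen's inequality,
\[
\Prob_{p,\sigma}(p_{n+1}\notin E_i\mid s_1,\dots,s_n)\ge\delta .
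\]
The same inequality is trivial if $E_i=\emptyset$. Now apply the induction hypothesis in period $n+1$.
\end{proof}

\subsection{The general bounds.}\label{sub:main}
Since $f_z$ is affine, \eqref{eq:mart} gives
\begin{equation}\label{eq:loss}
\E_{p,\sigma}\,u(p_n)=f_z(pM^{n-1})-\E_{p,\sigma}\,d_z(p_n).
\end{equation}
The first term on the right does not depend on $\sigma$ and tends to $\ccv$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Take an $M$-absorbing set $C$ on which $d_z\le\eta_z$, and a prior $p\in C$. By Carath\'eodory's theorem, for each $q\in C$ the belief $qM$ can be split into at most $k$ points of $C$. So the sender can keep all posteriors in $C$. By \eqref{eq:loss}, $v_\infty\ge\ccv-\eta_z$.

(ii) Let $A=\{q:d_z(q)\le\eta_z/3\}$. On a set that lies within $1/t$ of $A$ we have $d_z\le2\eta_z/3$, so such a set is not $M$-absorbing. Let $N$ be given by Proposition \ref{prop:exit}. Under any strategy, the expected sum of $d_z(p_n)$ over any $N+1$ consecutive periods is at least $\frac13\eta_z(ct)^{-N}$. Dividing time into such blocks, we obtain
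\[
(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\E_{p,\sigma}\,d_z(p_n)\ge\frac{(1-\lambda)\lambda^N}{1-\lambda^{N+1}}\cdot\frac{\eta_z}{3(ct)^N}.
\]
Letting $\lambda\to1^-$ and using \eqref{eq:loss} gives
\[
G(u)\ge\frac{\eta_z}{3(N+1)(ct)^N}.
\]
Since $N\le cH_k(t)$ and $t\ge2$, this implies \eqref{eq:main}.

(iii) On $\dk$ we have $f_z-f_z(\p)\ge\min u-\max u\ge-2L$. As $r_0B\subseteq\dk$, the linear part of $f_z$ has norm at most $2L/r_0$ on $V$. Hence $d_z$ is $cL$-Lipschitz, and (ii) applies with $t'=2+3cL/\eta_z$. For $t=2+L/\eta_z$ we have $H_k(t')\log t'\le c'H_k(t)\log t$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}(i)]
Suppose that no finite $M$-absorbing set lies within $1/t$ of $A_z$. By compactness there is $\theta>0$ such that $A=\{q:d_z(q)\le\theta\}$ lies within $1/(2t)$ of $A_z$. Then Proposition \ref{prop:exit} applies to $A$ with $2t$ in place of $t$. Let $N_0$ be the integer it provides, and note that $N_0+1\le cH_k(t)$. If $N\ge N_0+1$, then \eqref{eq:loss} with $p=\p$ gives
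\[
v_N(\p)\le\ccv-\frac{\theta}{N(2ct)^{N_0}}<\ccv.\qedhere
\]
\end{proof}

\subsection{A family of chains.}\label{sub:chains}
Fix $k\ge3$. The examples are built on a cone. In each period the belief either returns to the apex or advances along a path near the base. We arrange that every point of the path protrudes from the convex hull of the apex and the earlier points.

Put $r=k-2$, $j=\lfloor r/2\rfloor$ and $J=r-j$. For $1\le i\le j$ let
\[
\omega_i=\exp\big(2\pi\sqrt{-1}\,\vartheta^i\big),\qquad \vartheta=2^{1/(j+1)}.
\]
If $r$ is odd, let $\omega_J=-1$. Let $\Omega$ consist of $1$, the numbers $\omega_1,\dots,\omega_J$, and their complex conjugates. Since $1,\vartheta,\dots,\vartheta^j$ are rationally independent, $\Omega$ has $r+1$ elements. If $k\ge4$, there is $c_1>0$, depending only on $k$, such that
\begin{equation}\label{eq:dioph}
\sum_{i=1}^J(1-\re\omega_i^n)\ge c_1n^{-2/j}\qquad(n\ge1).
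\end{equation}
This is a classical fact about algebraic numbers (see \cite[Chapter V]{Ca}), and we recall the argument. Let $n_i$ be the integer nearest to $n\vartheta^i$, for $0\le i\le j$, and let $s=\max_i|n\vartheta^i-n_i|$. The non-zero algebraic integer $\sum_in_i\vartheta^{j-i}$ is $O(n)$. Its other $j$ conjugates are obtained by replacing $\vartheta$ with $\zeta\vartheta$, where $\zeta^{j+1}=1$ and $\zeta\ne1$. They are $O(s)$, because $\sum_i\zeta^{j-i}=0$. The product of all conjugates has modulus at least $1$, so $ns^j$ is bounded away from zero. Finally, $1-\cos2\pi s\ge8s^2$ for $0\le s\le\frac12$.

Consider the real vector space
\[
U=\{(Z,\eps):\ Z\in\mathbb C^\Omega,\ Z_{\bar\omega}=\overline{Z_\omega}\ \text{ for all }\omega\in\Omega,\ \eps\in\R\}.
\]
It has dimension $k$. Let $e=(0,1)$ and $\mu(Z,\eps)=Z_1+\eps$, where $Z_1$ is the coordinate of $1\in\Omega$. For $0<\tau\le\frac14$ define a linear map $T:U\to U$ by
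\begin{equation}\label{eq:T}
T(Z,\eps)=\tau\big((\omega Z_\omega+\eps)_{\omega\in\Omega},\,0\big)+(1-\tau)\,\mu(Z,\eps)\,e .
\end{equation}
Then $\mu\circ T=\mu$. Write $U_0=\{\mu=0\}$ and $U_1=\{\mu=1\}$. The points $b_n=((\omega^n)_\omega,0)\in U_1$, $n\ge0$, satisfy
\begin{equation}\label{eq:free}
Te=\tau b_0+(1-\tau)e,\qquad Tb_n=\tau b_{n+1}+(1-\tau)e .
\end{equation}
Hence $T$ fixes the point
\[
y^*=(1-\tau)e+(1-\tau)\sum_{n\ge0}\tau^{n+1}b_n\ \in U_1.
\]

We realize $T$ as a Markov chain. On $U_0$ we have $T=\tau T_0$, where $T_0$ does not depend on $\tau$. Fix a linear isomorphism $\Theta:U_0\to V$, and let $\bar q\in\R^k$ be the uniform distribution. Fix $\tau$ so small that the affine map $q\mapsto\bar q+\tau\,\Theta T_0\Theta^{-1}(q-\bar q)$ sends every probability vector to a strictly positive one. This map is $q\mapsto qM$ for a stochastic matrix $M$ with positive entries, and $\p=\bar q$. Identify $y\in U_1$ with $\bar q+\kappa\,\Theta(y-y^*)$. Here $\kappa>0$ is so small that all $(Z,\eps)\in U_1$ with $\max_\omega|Z_\omega|\le4$ and $|\eps|\le1$ become beliefs. Under this identification $T$ is the action of $M$, and $y^*$ is $\p$.

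By the Vandermonde determinant, $e,b_0,\dots,b_r$ form a basis of $U$. All of them have positive weight in $y^*$. So $\p$ lies in the interior, relative to $U_1$, of $\conv\{e,b_0,b_1,\dots\}$. Consequently there is $n_0$ such that
\begin{equation}\label{eq:interior}
\p\in\operatorname{int}\conv\{e,b_0,\dots,b_{n_0}\}.
\end{equation}

A \emph{path} is a sequence $y_n=(Z(n),\eps_n)\in U$, $n\ge0$, such that for all $\omega\in\Omega$,
\begin{equation}\label{eq:path}
Z_\omega(0)=1,\qquad Z_\omega(n+1)=\omega Z_\omega(n)+\eps_n .
\end{equation}
If all $\eps_n$ vanish, then $y_n=b_n$. The next lemma uses small inputs $\eps_n$ to steer the path.

\begin{lemma}\label{lem:path}
There is $c_0>0$, depending only on $k$, with the following property. For every large integer $Q$ there exist a path $(y_n)$, an integer $N\ge Q^{k-1}$, and linear functionals $\ell_0,\dots,\ell_{N+1}$ on $U$, bounded uniformly in $n$ and $Q$, such that:
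\begin{itemize}
\item[(a)] $|Z_\omega(n)|\le3$ for all $\omega$ and $n$, and $\sup_n\big(|\eps_n|+|Z_1(n)-1|\big)\to0$ as $Q\to\infty$;
\item[(b)] for $0\le n\le N+1$ we have $\ell_n(e)=0$, $\ell_n(y_n)\ge c_0Q^{-2}$, and $\ell_n(y_{n'})\le0$ whenever $0\le n'<n$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $k=3$, so that $\Omega=\{1,-1\}$. Put $N=Q^2$ and $\delta=Q^{-2}$. Take $\eps_n=(-1)^{n+1}\delta$ for $n\le N$, and $\eps_n=0$ afterwards. For $n\le N+1$ we get $Z_{-1}(n)=(-1)^n(1+n\delta)$, while $Z_1(n)$ equals $1$ for even $n$ and $1-\delta$ for odd $n$. So (a) holds. Let
\[
\ell_n(Z,\eps)=(-1)^nZ_{-1}-\frac{1+(n-1)\delta}{Z_1(n)}\,Z_1 .
\]
For $n'\le n$, the value $\ell_n(y_{n'})$ equals $(n'-n+1)\delta$ if $n-n'$ is even, and is negative otherwise. This gives (b).

Now let $k\ge4$, so that $j\ge1$. We use a large integer $D$ and a number $\beta\in(0,1/(4J)]$. Both depend only on $k$ and are chosen in Step 3. Put
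\[
P=DQ^j,\qquad N=PQ^{J+1}=DQ^{k-1}.
\]

\noindent\emph{Step 1: slowly varying amplitudes.} There is a self-avoiding nearest-neighbor walk that starts at the origin, visits every point of $\{0,\dots,Q\}^{J-1}\times\{0,\dots,Q^2\}$, and has a non-decreasing last coordinate. To obtain one, snake through the bottom layer, step up, retrace the snake, and continue in this way. The walk has at least $Q^{J+1}$ edges.

Let a point wait at the origin until time $P$. It then follows the walk at constant speed, taking $P$ units of time per edge, and stops at the end. Write its position at time $n$ as $(Q\xi(n),Q^2g(n))$, where $\xi(n)=(\xi_2(n),\dots,\xi_J(n))\in[0,1]^{J-1}$ and $g(n)\in[0,1]$. The function $g$ is non-decreasing.

Suppose that $0\le n'<n\le N+1$ and $n-n'\ge2P$. Between these times the point travels a length of at least $1$. Its two positions are then at $\ell_1$-distance at least $1$. Indeed, on equal or consecutive edges this distance is the length traveled, and disjoint lattice edges are at $\ell_1$-distance at least $1$. Hence $g(n)-g(n')\ge1/(2Q^2)$ or $\|\xi(n)-\xi(n')\|_1\ge1/(2Q)$. In either case,
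\begin{equation}\label{eq:far}
g(n)-g(n')+\|\xi(n)-\xi(n')\|_2^2\ge\frac1{4JQ^2}.
\end{equation}

Define real amplitudes $x_\omega(n)$, $\omega\in\Omega$, by $x_1\equiv1$, $x_{\bar\omega}=x_\omega$, and
\[
x_{\omega_1}=1+\beta\Big(g-\sum_{i=2}^J(\xi_i+\xi_i^2)\Big),\qquad x_{\omega_i}=1+\beta\xi_i\quad(2\le i\le J).
\]
They lie in $[\frac12,\frac32]$ and equal $1$ for $n\le P$. In one unit of time they change by at most $3\beta/(PQ)\le3\beta/(DQ^2)$.

\medskip
\noindent\emph{Step 2: a path that follows these amplitudes.} We use the standard parametrization of a single-input linear system by one scalar sequence. Let $\chi(X)=\prod_{\omega\in\Omega}(X-\omega)$ and $\chi_\omega(X)=\chi(X)/(X-\omega)$. Let $\mathsf S$ be the shift of sequences, $(\mathsf SW)_n=W_{n+1}$. Define
\[
W_n=\sum_{\omega\in\Omega}\frac{x_\omega(n)\,\omega^n}{\chi_\omega(\omega)},\qquad
Z_\omega(n)=(\chi_\omega(\mathsf S)W)_n,\qquad \eps_n=(\chi(\mathsf S)W)_n .
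\]
The sequence $W$ is real, so $y_n=(Z(n),\eps_n)\in U$. The identity $(X-\omega)\chi_\omega=\chi$ gives the recursion in \eqref{eq:path}.

The vector $y_n$ depends only on the amplitudes at times $n,\dots,n+r+1$. If these were frozen at their values at time $n$, we would have $Z_\omega(n)=x_\omega(n)\omega^n$ and $\eps_n=0$. This is because $\chi_\omega$ vanishes on $\Omega\setminus\{\omega\}$ and $\chi$ vanishes on $\Omega$. It follows that $Z_\omega(0)=1$ once $P\ge r+1$. It also follows that
\begin{equation}\label{eq:track}
|Z_\omega(n)-x_\omega(n)\omega^n|\le\frac{c_2\beta}{DQ^2},\qquad|\eps_n|\le\frac{c_2\beta}{DQ^2},
\end{equation}
where $c_2$ depends only on $\Omega$. This proves (a).

\medskip
\noindent\emph{Step 3: the functionals.} Choose $D\ge128J^2c_2$, and then put
\[
\beta=\min\Big\{\frac1{4J},\frac{c_1}{2D^2}\Big\},\qquad\delta=\frac{\beta}{16JQ^2}.
\]
Let $w_1(n)=1$, and let $w_i(n)=1+2\xi_i(n)$ for $2\le i\le J$. Define
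\[
\ell_n(Z,\eps)=\sum_{i=1}^Jw_i(n)\re\big(\omega_i^{-n}Z_{\omega_i}\big)-\Big(\sum_{i=1}^Jw_i(n)x_{\omega_i}(n)-2\delta\Big)Z_1 .
\]
Then $\ell_n(e)=0$ and $|\ell_n(Z,\eps)|\le8J\max_\omega|Z_\omega|$. Let $0\le n'\le n\le N+1$. By \eqref{eq:track} and the choice of $D$, replacing each $Z_\omega(n')$ with $x_\omega(n')\omega^{n'}$ changes $\ell_n(y_{n'})$ by at most $\delta$. After this replacement the value is $2\delta-\Gamma(n,n')$, where
\begin{align*}
\Gamma(n,n')&=\sum_{i=1}^Jw_i(n)\Big(x_{\omega_i}(n)-x_{\omega_i}(n')\re\omega_i^{n-n'}\Big)\\
&=\beta\Big(g(n)-g(n')+\|\xi(n)-\xi(n')\|_2^2\Big)\\
&\qquad+\sum_{i=1}^Jw_i(n)\,x_{\omega_i}(n')\big(1-\re\omega_i^{n-n'}\big).
\end{align*}
Since $\Gamma(n,n)=0$, we get $\ell_n(y_n)\ge\delta$.

Let $n'<n$. Both terms in the last expression for $\Gamma$ are non-negative. If $n-n'\ge2P$, the first term is at least $4\delta$, by \eqref{eq:far}. If $n-n'<2P$, then by \eqref{eq:dioph} the second term is at least
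\[
\frac{c_1}2(2DQ^j)^{-2/j}\ge\frac{c_1}{8D^2Q^2}\ge4\delta .
\]
In both cases $\ell_n(y_{n'})\le-\delta$. Thus (b) holds with $c_0=\beta/(16J)$.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm:sharp} and \ref{thm:horizon}(ii)]
For $k=2$, Theorem \ref{thm:sharp} follows from Examples \ref{ex:2} and \ref{ex:3} by letting $N\to\infty$. In those examples the sender can split $\p$ between $a_1$ and $a_2$ and then proceed as in Example \ref{ex:3}. The first $N-1$ posteriors stay in $A$, so $v_{N-1}(\p)=0=\ccv$. By Example \ref{ex:2}, no $M$-absorbing set lies within $\delta=2^{-N-3}$ of $A$, since $\ell_1$-distances are twice the distances in the coordinate $x$. This gives Theorem \ref{thm:horizon}(ii) with $t=2^{N+3}$.

Let $k\ge3$. Take the matrix $M$ constructed above and the path of Lemma \ref{lem:path}, with $Q$ large. Put $y_{-1}=e$ and $a_n=y_n/\mu(y_n)$ for $n\ge-1$. By (a), all $\mu(y_n)$ lie in $[0.9,1.1]$ and all $a_n$ are beliefs. By \eqref{eq:T} and \eqref{eq:path}, $Ty_n-\tau y_{n+1}$ is a multiple of $e$. Since $T$ preserves $\mu$, for every $n\ge-1$ we obtain
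\begin{equation}\label{eq:reset}
a_nM=\tau_na_{n+1}+(1-\tau_n)e,\qquad\tau_n=\tau\,\frac{\mu(y_{n+1})}{\mu(y_n)}\in\Big[\frac\tau2,\frac12\Big].
\end{equation}
Define
\[
A=\{a_{-1},a_0,\dots,a_N\},\qquad u(q)=-\min_{a\in A}\|q-a\|_1 .
\]
By (a), for each fixed $n\ge0$ we have $a_n\to b_n$ as $Q\to\infty$. So by \eqref{eq:interior}, $\p$ is interior to $\conv\{a_{-1},\dots,a_{n_0}\}$ when $Q$ is large. Then $\Cav u$ vanishes near $\p$. For every $z\in\Lambda$ we therefore have $d_z=-u$ and $A_z=A$. Write $\eta$ for the common value of the defects $\eta_z$.

\medskip
\noindent\emph{The defect.} Let $C$ be an $M$-absorbing set that lies within $\eta$ of $A$. Let $n\in\{-1,\dots,N\}$ be the largest index such that $\|q-a_n\|_1\le\eta$ for some $q\in C$. Then $C$ lies within $\eta$ of $\{a_{-1},\dots,a_n\}$, a set on which $\ell_{n+1}\le0$. Let $c_3$ be a common $\ell_1$-Lipschitz constant of the functionals on $\dk$, independent of $Q$. We get $\ell_{n+1}\le c_3\eta$ on $\conv(C)$, and in particular at $qM$. On the other hand, $\|qM-a_nM\|_1\le\eta$, so \eqref{eq:reset} and (b) give
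\[
\ell_{n+1}(qM)\ge\tau_n\ell_{n+1}(a_{n+1})-c_3\eta\ge\frac{\tau c_0}{4Q^2}-c_3\eta .
\]
Hence $\eta\ge c_4Q^{-2}$, where $c_4=\tau c_0/(8c_3)$.

\medskip
\noindent\emph{The gap.} Start from the prior $e$, reveal nothing in the first period, and then use the splits \eqref{eq:reset}. A posterior can be outside $A$ only if none of the last $N+2$ splits returned to $e$. This has probability at most $2^{-N-2}$. Since $u\ge-2$,
\[
G(u)\le2^{-N},\qquad\text{and}\qquad N\ge Q^{k-1}\ge(c_4/\eta)^{(k-1)/2}.
\]
In particular $G(u)\to0$ as $Q\to\infty$, and Theorem \ref{thm:main}(iii) then forces $\eta\to0$. This proves Theorem \ref{thm:sharp}.

\medskip
\noindent\emph{The horizon.} Split $\p$ among at most $k$ of the points $a_{-1},\dots,a_{n_0}$, and then use \eqref{eq:reset}. The first $N-n_0$ posteriors lie in $A$, so $v_{N-n_0}(\p)=0=\ccv$. For $t=2Q^2/c_4$ we have $1/t<\eta$, so no $M$-absorbing set lies within $1/t$ of $A$. Finally, $N-n_0\ge c't^{(k-1)/2}$ for some $c'>0$ independent of $Q$. This proves Theorem \ref{thm:horizon}(ii).
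\end{proof}

\subsection{Finite absorbing sets.}
It remains to prove Theorem \ref{thm:finite}.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(i) We again take $\p$ as the origin of $V$. By Theorem \ref{thm:main} and Lemma \ref{lem:attained}, $A_z$ contains a compact $M$-absorbing set $C$. The set $\conv(C)$ is mapped into itself by $M$, so it contains $0=\lim_nqM^n$. Let $F$ be the face of $\conv(C)$ that has $0$ in its relative interior. Then $FM$ is a convex subset of $\conv(C)$ with $0$ in its relative interior, and therefore $FM\subseteq F$ (see \cite[Theorems 6.6 and 18.1]{Ro}). The face $F$ is compact, and its extreme points belong to $C$. If $\dim F\le1$, they form a finite $M$-absorbing set.

Suppose that $\dim F=2$. Then $F$ is a planar convex body, and there is $s>0$ such that $|y|\ge s$ on its boundary. Put $\eps=(1-\rho)s/2$. Mark finitely many boundary points, including at least three extreme points, that divide the boundary into arcs of length at most $\eps$. Replace each marked point that is not extreme by the endpoints of the maximal boundary segment containing it. We obtain a finite set $C_0$ of extreme points. Each arc between consecutive points of $C_0$ is a segment or has length at most $\eps$.

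The body $F$ is the union of $\conv(C_0)$ and the convex hulls of the short arcs. Each such hull has diameter at most $\eps$ and is the convex hull of the extreme points of $F$ on its arc. Hence every $x\in F\setminus\conv(C_0)$ is a convex combination of at most three extreme points of $F$, each at distance at most $\eps$ from $x$.

Given a finite set $C_i\subseteq F$, choose such points for every $x\in C_iM\setminus\conv(C_0)$, and let $C_{i+1}$ be the set of chosen points. Then $C_iM\subseteq\conv(C_0\cup C_{i+1})$. By induction, every $y\in C_i$ satisfies
\[
s\le|y|\le\rho^i+\frac{\eps}{1-\rho}=\rho^i+\frac s2 .
\]
So $C_i$ is empty for large $i$, and $\bigcup_iC_i$ is a finite $M$-absorbing subset of $A_z$.

(ii) Take the matrix $M$ of Subsection \ref{sub:chains}. Let $O$ be the closure of $\{b_n:n\ge0\}$, and put
\[
A=O\cup\{e\},\qquad u(q)=-\min_{a\in A}\|q-a\|_1 .
\]
By \eqref{eq:interior}, $A_z=A$ for all $z\in\Lambda$. By \eqref{eq:free} and Lemma \ref{lem:attained}, $A$ is $M$-absorbing. Hence $v_\infty=\ccv$.

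Let $C\subseteq A$ be $M$-absorbing. Since $eM\ne e$, the set $C$ meets $O$. Take any $b=(Z,0)\in C\cap O$. Then $bM=\tau b'+(1-\tau)e$, where $b'=(Z',0)\in O$ and $Z'_\omega=\omega Z_\omega$. Every point $(Y,0)\in O$ satisfies $Y_1=1$ and $|Y_\omega|=1$ for all $\omega$. So the linear functional
\[
(Y,\eps)\mapsto\sum_{\omega\in\Omega\setminus\{1\}}\Big(\re\big(\overline{Z'_\omega}\,Y_\omega\big)-Y_1\Big)
\]
is non-positive on $A$, and it vanishes there only at $e$ and $b'$. It also vanishes at $bM\in\conv(C)$. Thus $bM\in\conv(C\cap\{e,b'\})$, and as $bM\ne e$, we conclude that $b'\in C$. For $k\ge4$ the number $\omega_1$ is not a root of unity. Repeating the step from $b$ to $b'$ therefore produces infinitely many distinct points of $C$.
\end{proof}

\end{document}
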